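# Database Repairs over Number Semirings: NP, ∃ℝ, and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repair framework of Fröhlich, Meier, Pardal and Virtema, a repair may not enlarge the active domain. For set-based databases and first-order frameworks without soft constraints, this keeps the existence of a repair in NP. We study how far this bound extends to annotations from a semiring generated by finitely many positive algebraic numbers and ordered as real numbers.

For semirings with one generator, and frameworks without soft queries or soft constraints, we prove a trichotomy in data complexity. The hardest existence problems are NP-complete if the generator is at least 1, ∃ℝ-complete if it is smaller than 1 but has a real conjugate larger than 1, and undecidable otherwise. A single framework, made of one inclusion dependency and conjunctive hard queries, attains all three bounds.

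The undecidable case includes the finite decimals. In this case, every non-trivial recursively enumerable set is polynomial-time equivalent to the existence problem of a fixed framework. With one soft query, the same holds for every non-trivial $\Sigma^0_2$ set. In particular, over the decimals every level of the polynomial hierarchy has a complete existence problem, which answers a question of Fröhlich et al.

## 1 Introduction

A database that violates its integrity constraints can often be made usable by replacing it with a nearby consistent database, called a *repair*. In many applications the records carry quantities, such as multiplicities, weights or amounts of money. A repair should then be allowed to adjust these quantities while keeping certain totals intact. Semiring annotations [13] and semiring semantics for first-order logic [12] give a uniform language for such data.

Fröhlich, Meier, Pardal and Virtema [11] use this language to define a general notion of repair. *Hard constraints* must hold in a repair. *Hard queries* have values that may only grow, or only shrink. *Soft queries* have values that should change as little as possible. To keep the complexity under control, a repair may only use data values from the original database.

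Their complexity analysis concerns set-based databases and first-order frameworks without soft constraints. There, the existence of a repair is in NP, whatever the soft queries are [11, Thm. 15]. They leave annotated databases for future work. They also ask whether every level of the polynomial hierarchy is the complexity of the existence problem of some fixed framework. In the set-based first-order setting, their NP bound rules this out unless the hierarchy collapses.

There is reason to expect the bound to survive numerical annotations. Hard constraints see only which annotations are non-zero. A hard query compares a monotone polynomial in the unknown annotations with a constant, and never compares two unknown quantities. Over the natural numbers, large annotations can therefore be truncated, and the bound does survive. We show that it fails completely over the finite decimals.

**Our contribution.** We consider *number semirings* $K=\mathbb N[\alpha_1,\dots,\alpha_r]$, where the $\alpha_i$ are positive real algebraic numbers and the order is that of $\mathbb R$. Our frameworks are first-order and have no soft constraints. Distance is the sum of the absolute changes in the soft query values.

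- For semirings with one generator, or with rational generators, we determine the worst-case data complexity of the existence of a repair, with and without soft queries (Theorem 7 and Table 1). There are three cases, distinguished by the conjugates of the generators. For the golden ratio $\tau$, one fixed framework is NP-complete over $\mathbb N[\tau]$, ∃ℝ-complete over $\mathbb N[\tau^{-2}]$, and undecidable over $\mathbb N[\tau^{-1}]$.
- In the third case, which includes the decimals $\mathbb N[1/10]$, we determine all complexities that occur. Up to polynomial-time equivalence, the non-trivial existence problems are exactly the non-trivial recursively enumerable sets. With soft queries, they are exactly the non-trivial $\Sigma^0_2$ sets (Theorem 8).
- When soft queries are allowed, we obtain a dichotomy for all number semirings. If $K$ has no element strictly between 0 and 1, every existence problem is in NP. Otherwise, some are undecidable and every level of the polynomial hierarchy occurs (Corollary 9).

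Section 3 states the results, and Appendix A contains the full proofs.

**Related work.** The closest work is [11]. Kolaitis et al. [15] study rewritings of consistent answers on annotated data, and Comer and Tannen [7] study the complexity of repairs that produce missing answers. Barlag et al. [3] give logical characterisations of non-deterministic polynomial time over semirings, with machines that compute directly on semiring elements. We measure complexity on Turing machines.

Repairs of numerical attributes have a longer history. Flesca et al. [10] prove NP-completeness of repair existence under linear aggregate constraints. Bertossi et al. [4] obtain undecidability from Hilbert's tenth problem, using aggregate constraints that do integer arithmetic on the repaired values. That argument does not transfer to the present setting, where integer annotations give a problem in NP.

We borrow several tools. Writing polynomials as queries goes back to Ioannidis and Ramakrishnan [14]. Scaling a system into a bounded range is standard in ∃ℝ-hardness proofs (see, e.g., [1]). Our undecidability results rest on the Diophantine definability theorems listed in Section 2.3. The additive structure of number semirings is studied in factorisation theory [6, 8]. In particular, Correa-Morris and Gotti [8, Thm. 4.7] use identities like the one in Lemma 12 to construct infinite chains of ideals. We prove the algebraic lemmas we need, and claim novelty only for the results on repairs.

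## 2 Preliminaries

All reductions are polynomial-time many-one reductions. Languages are identified with subsets of $\mathbb N$, written in binary. Such a set is *non-trivial* if it is neither empty nor $\mathbb N$. We write $\Sigma^0_1$ for the class of recursively enumerable (r.e.) sets. The class $\Sigma^0_2$ consists of the sets $\{a\mid\exists i\,\forall j\,\theta(a,i,j)\}$ with $\theta$ decidable. The class ∃ℝ consists of the problems reducible to the existential theory of the reals.

### 2.1 Number semirings

**Definition 1.** A *number semiring* is a subsemiring $K=\mathbb N[\alpha_1,\dots,\alpha_r]$ of $\mathbb R_{\ge0}$ generated by finitely many positive real algebraic numbers. It is ordered as a subset of $\mathbb R$. We write $F=\mathbb Q(\alpha_1,\dots,\alpha_r)$ for its field of fractions.

Number semirings are commutative and positive and have least element 0, as required in [11]. The set $K$ spans $F$ over $\mathbb Q$.

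The semiring is always fixed. Its elements are written as polynomials in the generators, with natural coefficients in binary and exponents in unary. For $\mathbb N[1/10]$, this is polynomially equivalent to decimal notation. Since $r$ and $F$ are fixed, arithmetic formulae over $K$ can be evaluated, and their values compared, in polynomial time.

**Definition 2.** A number semiring has

- *type I* if every generator is at least 1;
- *type II* if it does not have type I, but some field embedding $\sigma\colon F\to\mathbb R$ maps every generator into $[1,\infty)$;
- *type III* if it contains a non-zero element whose minimal polynomial has no root in $[1,\infty)$.

A semiring not of type I contains an element of $(0,1)$. The natural multiples of the powers of this element are dense in $\mathbb R_{\ge0}$, so we call such a semiring *dense*.

In types I and II, every non-zero element has a real conjugate that is at least 1. Hence the types are mutually exclusive. They are exhaustive if $r=1$, because the real embeddings of $F$ correspond to the real conjugates of $\alpha_1$. If all generators are rational, then $K$ has type I or III.

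**Example 3.** The semirings $\mathbb N$ and $\mathbb N[3/2]$ have type I, while $\mathbb N[1/10]$ and $\mathbb N[2/3]$ have type III. Let $\tau=(1+\sqrt5)/2$. Then $\mathbb N[\tau]$ has type I. The other conjugate of $\tau^{-2}$ is $\tau^2$, so $\mathbb N[\tau^{-2}]$ has type II. The other conjugate of $\tau^{-1}$ is $-\tau$, so $\mathbb N[\tau^{-1}]$ has type III.

### 2.2 Databases, queries and repairs

A *$K$-database* $\mathfrak D$ assigns an annotation from $K$ to every ground atom of its schema, with only finitely many annotations non-zero. The atoms with non-zero annotation are its *facts*. Its *active domain* $\mathrm{Adom}(\mathfrak D)$ consists of the data values that occur in facts or interpret constants. We allow nullary relations. They can be replaced throughout by unary relations applied to a constant.

The value $[\![\varphi]\!]_{\mathfrak D}\in K$ of a first-order sentence is computed in negation normal form. An atom evaluates to its annotation. Negated atoms, equalities and inequalities evaluate to their truth values 0 or 1. Disjunction and $\exists$ are sums, and conjunction and $\forall$ are products, with quantifiers ranging over the active domain. We write $\mathfrak D\models\varphi$ if the value is non-zero. By positivity, this does not depend on the particular non-zero annotations.

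For a set $\mathcal Q$ of formulae, let $\mathcal Q^{\mathfrak D}$ be the set of their instantiations by values from $\mathrm{Adom}(\mathfrak D)$. The following is [11, Defs. 6 and 7] without soft constraints, using the distance of [11, Ex. 8].

**Definition 4.** A *framework* $\mathcal R=(\mathcal C_h,\mathcal Q_h^+,\mathcal Q_h^-,\mathcal Q_s)$ consists of a consistent finite set $\mathcal C_h$ of first-order sentences and three finite sets of first-order formulae. A $K$-database $\mathfrak D'$ is a *candidate* for $\mathfrak D$ if

1. $\mathrm{Adom}(\mathfrak D')\subseteq\mathrm{Adom}(\mathfrak D)$,
2. $\mathfrak D'\models\mathcal C_h$,
3. $[\![\varphi]\!]_{\mathfrak D'}\ge[\![\varphi]\!]_{\mathfrak D}$ for all $\varphi\in(\mathcal Q_h^+)^{\mathfrak D}$,
4. $[\![\varphi]\!]_{\mathfrak D'}\le[\![\varphi]\!]_{\mathfrak D}$ for all $\varphi\in(\mathcal Q_h^-)^{\mathfrak D}$.

An *$\mathcal R$-repair* is a candidate that minimises, among all candidates,
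$$d(\mathfrak D,\mathfrak D')=\sum_{\varphi\in\mathcal Q_s^{\mathfrak D}}\big|[\![\varphi]\!]_{\mathfrak D}-[\![\varphi]\!]_{\mathfrak D'}\big|.$$

We compute the distance in $\mathbb R$. For $\mathbb N$ and for the decimals it lies in $K$, as in [11], but for other semirings it need not. A query that belongs to both $\mathcal Q_h^+$ and $\mathcal Q_h^-$ is called *preserved*.

For fixed $K$ and $\mathcal R$, we study the following problem.

> **Problem:** Existence of a repair ($\exists\mathcal R$-repair)
> **Instance:** A $K$-database $\mathfrak D$
> **Question:** Is there an $\mathcal R$-repair of $\mathfrak D$?

For a fixed first-order query $q$, the consistent query answering problem $\mathcal R\text{-CQA}(q)$ asks, given $\mathfrak D$ and a tuple $\vec t$, whether every repair of $\mathfrak D$ satisfies $q(\vec t\,)$.

### 2.3 Diophantine sets and real algebra

A subset of $A^m$ is *Diophantine over* a ring $A$ if it is a projection of the solution set of finitely many polynomial equations over $A$. Let $\mathcal O_F$ be the ring of integers of a number field $F$. Besides Tarski's quantifier elimination for the reals, we use the following results.

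- **(F1)** Every r.e. subset of $\mathbb Z^m$ is Diophantine over $\mathbb Z$ (Davis, Putnam, Robinson and Matiyasevich; see [17]).
- **(F2)** $\mathbb Z$ is Diophantine over $\mathcal O_F$ (Koymans and Pagano [16, Thm. 1.2]; see also [2]). This is trivial for $F=\mathbb Q$, which covers the decimals.
- **(F3)** For every non-zero prime ideal $\mathfrak p$ of $\mathcal O_F$, the set $\{x\in F\mid v_{\mathfrak p}(x)\ge0\}$ is Diophantine over $F$ (see [20, Ch. 4]).
- **(F4)** It is ∃ℝ-complete to decide, given an orientation $+$ or $-$ for every triple $i<j<k\le n$, whether some $n$ points in the plane have these orientations [19, 21]; see [18].
- **(F5)** A problem is in ∃ℝ if it has a polynomial-time verifier on a real RAM, with certificates consisting of polynomially many bits and real numbers [9].

## 3 Classification of repair problems

We begin with an example of how hard queries can compare two unknown quantities after all.

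**Example 5.** Let $A,U,W,X$ be nullary relations, let $U$ be the only hard constraint, and preserve the queries
$$A,\qquad (U\wedge X\wedge X)\vee W,\qquad (U\wedge A)\vee W.$$
Suppose $\mathfrak D$ annotates $A$ with $a$, $W$ with 1, and $U$ and $X$ with 0. Its repairs are the solutions of
$$u\ne0,\qquad ux^2+w=1,\qquad ua+w=1.$$
Over $\mathbb N$, the right-hand sides force $a\le1$. Over the decimals, $u$ can be arbitrarily small, so a repair exists exactly when $a$ is a square. For $a=144$, take $x=12$, $u=0.001$ and $w=0.856$.

Small elements alone do not make this work, because the remainder $w$ must also lie in $K$. In type III, a suitable constant in place of 1 always allows such a remainder (Lemma 13). In type II no constant does, since every element has only finitely many decompositions as a sum.

Our lower bounds without soft queries come from one framework.

**Definition 6.** The framework $\mathcal R_0$ has unary relations $X$ and $N$, ternary relations $A^+$ and $A^-$, and no soft queries. Its only hard constraint is $\forall i\,(N(i)\to X(i))$. The atoms $N(i)$, $A^+(j,i,k)$ and $A^-(j,i,k)$ are preserved. The remaining hard queries are $q^+\in\mathcal Q_h^+$ and $q^-\in\mathcal Q_h^-$, where
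$$q^\pm(j)=\exists i\,\exists k\,\big(A^\pm(j,i,k)\wedge X(i)\wedge X(k)\big).$$

| Type | Examples | No soft queries | Soft queries allowed |
|---|---|---|---|
| I | $\mathbb N$, $\mathbb N[3/2]$, $\mathbb N[\tau]$ | NP | NP |
| II | $\mathbb N[\tau^{-2}]$ | ∃ℝ | $\Sigma^0_1$ |
| III | $\mathbb N[1/10]$, $\mathbb N[2/3]$, $\mathbb N[\tau^{-1}]$ | $\Sigma^0_1$ | $\Sigma^0_2$ |

*Table 1: Data complexity of the existence of a repair. Each entry is an upper bound for all frameworks and is attained by some framework.*

**Theorem 7.** *Let $K$ be a number semiring of type I, II or III. This includes every number semiring with one generator or with rational generators. For every framework $\mathcal R$, the problem $\exists\mathcal R$-repair belongs to the class given in Table 1. For each entry, some framework has a problem complete for that class. In the column without soft queries, $\mathcal R_0$ is such a framework in all three rows.*

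In particular, over the decimals there is no computable bound on the number of digits needed to write down an $\mathcal R_0$-repair. The next theorem shows that below the undecidable entries of the table, every complexity occurs.

**Theorem 8.** *Let $K$ be a number semiring and let $L\subseteq\mathbb N$ be non-trivial. In each of the following cases there is a quantifier-free framework $\mathcal R$ over nullary relations such that $\exists\mathcal R$-repair is polynomial-time equivalent to $L$.*

*(a) $K$ has type III and $L\in\Sigma^0_1$. Here $\mathcal R$ has no soft queries.*

*(b) $K$ is dense and $L\in\Sigma^0_1$. Here $\mathcal R$ has two soft queries.*

*(c) $K$ has type III and $L\in\Sigma^0_2$. Here $\mathcal R$ has one soft query.*

The equivalence holds on all input databases, with no promise on their form. These databases have a bounded number of facts, so the hardness persists under any parameter that ignores the annotations.

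**Corollary 9.** *Let $K$ be any number semiring. If $K\cap(0,1)=\emptyset$, then $\exists\mathcal R$-repair is in NP for every framework. Otherwise, it is undecidable for some framework, and for every $k\ge1$ it is $\Sigma^p_k$-complete for some framework and $\Pi^p_k$-complete for another. In type III, these frameworks need no soft queries.*

*Proof.* The first claim is Proposition 18. For the others, apply Theorem 8(a) or (b) to the halting set and to complete sets for these classes. ∎

**Corollary 10.** *Consider any entry of Table 1 other than type I with soft queries. For all frameworks covered by that entry and all first-order $q$, the complement of $\mathcal R\text{-CQA}(q)$ belongs to the listed class. It is complete for that class for some framework and an atomic $q$.*

**Remark 11.** The semiring $\mathbb Q_{\ge0}$ is not finitely generated, but it satisfies Lemma 13 with $c=1$. A recent preprint of Bhargava and Burungale [5] shows that $\mathbb Z$ is Diophantine over $\mathbb Q$. This gives Lemma 14 for $\mathbb Q_{\ge0}$, with natural coefficients. Granting their theorem, our proofs therefore give the last row of Table 1 and Theorem 8 for rational annotations too. No other result here depends on [5].

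## 4 Conclusions and Future work

Restricting the active domain bounds the number of facts in a repair, but not the precision of their annotations. Among number semirings, the NP bound of [11] for frameworks with soft queries extends exactly to those with no element between 0 and 1. Without soft queries, decidability extends further, to the semirings of type II. Over the decimals, the existence of a repair can have the complexity of any non-trivial r.e. set.

The following questions remain open.

- Some semirings with several irrational generators, such as $\mathbb N[\tau^2,\tau^{-2}]$, have none of the three types. Corollary 9 covers them when soft queries are allowed. Is existence decidable for them without soft queries?
- Our upper bounds for types I and II use the order of the reals. What happens under the natural order, where $x\le y$ means $y-x\in K$? For $\mathbb N$ and the decimals, the two orders coincide.
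- Which conjunctive hard queries keep existence decidable over the decimals?

## A Annotation aware case

### A.1 Arithmetic in number semirings

Fix a $\mathbb Q$-basis $e_1,\dots,e_d$ of $F$ consisting of elements of $K$. The first two lemmas supply the remainders used in Example 5.

**Lemma 12.** *Let $\gamma>0$ be algebraic, and suppose its minimal polynomial $f$ has no root in $[1,\infty)$. Then $c_0=\gamma c_0+w$ for some $c_0,w\in\mathbb N[\gamma]$ with $w\ne0$.*

*Proof.* In the finite-dimensional real vector space $\mathbb R[t]/(f)$, let $C$ be the convex cone of finite non-negative combinations of $1,t,t^2,\dots$. It contains a basis, so its interior is non-empty. We claim that $(1-t)C$ meets the interior of $C$.

Suppose not. By separation of convex cones, there is a non-zero linear functional $\ell$ with $\ell\ge0$ on $C$ and $\ell\le0$ on $(1-t)C$. The sequence $s_i=\ell(t^i)$ is then non-negative, non-decreasing and not identically zero. Hence $G(z)=\sum_i s_iz^i$ has radius of convergence $\rho\le1$.

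Since $\ell(t^if)=0$ for all $i$, the sequence satisfies the linear recurrence with characteristic polynomial $f$. So $G$ is a rational function whose poles are reciprocals of roots of $f$, and some pole $z_0$ has modulus $\rho>0$. We now use Pringsheim's argument. For $0<x<\rho$ we have $G(x)\ge|G(xz_0/\rho)|$, and the right side tends to infinity as $x\to\rho$. Thus $\rho$ is itself a pole, and $1/\rho\ge1$ is a root of $f$. This contradiction proves the claim.

Choose a polynomial $c_0(t)$ with non-negative coefficients such that $w=(1-t)c_0$ is interior to $C$. By a small perturbation, we may take the coefficients to be rational. The vector $w$ is then rational and is a non-negative real combination of finitely many powers of $t$. A feasible system of rational linear equations and inequalities has a rational solution, so $w$ is also a non-negative rational combination of these powers.

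Evaluation at $\gamma$ is a non-zero functional that is non-negative on $C$. It is therefore positive at the interior point $w$. Clearing denominators and substituting $t=\gamma$ gives the result. ∎

**Lemma 13.** *Let $K$ have type III. There is $c\in K$ such that, for all $k_1,\dots,k_m\in K$, some non-zero $u\in K$ satisfies $c-uk_i\in K$ for every $i$.*

*Proof.* Write $x\preceq y$ if $y-x\in K$. This relation is transitive and compatible with sums and products in $K$. Apply Lemma 12 to an element $\gamma$ witnessing type III. Iterating $c_0=\gamma c_0+w$ gives, for every $n\ge1$,
$$w(1+\gamma+\dots+\gamma^{n-1})\preceq c_0.$$
Square both sides and keep only the terms with $\gamma^{n-1}$. This gives $nu_n\preceq c_0^2$, where $u_n=w^2\gamma^{n-1}\ne0$.

Put $e=e_1+\dots+e_d$ and $c=c_0^2e$. Given $k_1,\dots,k_m$, let $k$ be their sum. There are integers $h\ge1$ and $z_j$ with $hk=\sum_jz_je_j$. For $n\ge\max(1,z_1,\dots,z_d)$, we have $hk\preceq ne$. With $u=hu_n$ we obtain
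$$uk_i\preceq uk\preceq nu_ne\preceq c.\qquad\blacksquare$$

The next lemma transfers (F1)–(F3) to $K$.

**Lemma 14.** *Let $K$ be a number semiring and let $E\subseteq K^m$ be r.e. There are polynomials $p,q$ with coefficients in $K$ such that*
$$E=\{\vec a\in K^m\mid p(\vec a,\vec y)=q(\vec a,\vec y)\text{ for some tuple }\vec y\text{ over }K\}.$$

*Proof.* Call a relation on $F$ *definable* if it is given by finitely many polynomial equations over $F$, preceded by existential quantifiers that each range over $K$ or over $F$. Definable relations are closed under conjunction and under existential quantification over definable sets. The ring $K-K$ is definable.

There are only finitely many primes of $F$ at which some generator has negative valuation. An element of $K-K$ lies in $\mathcal O_F$ exactly when it is integral at these primes. By (F3), the additive group $\Lambda=(K-K)\cap\mathcal O_F$ is definable.

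Every element of $F$ has a positive integer multiple in $K-K$. Applying this to an integral basis shows that $\Lambda$ has finite index in $\mathcal O_F$. If $\beta_1,\dots,\beta_s$ represent the cosets, then
$$x\in\mathcal O_F\iff\exists\lambda\in\Lambda\ \prod_j(x-\lambda-\beta_j)=0.$$
So $\mathcal O_F$ is definable. By (F2), $\mathbb Z$ is definable, and by (F1), so is every r.e. set of integer tuples.

Consider the integer tuples $(h,(z_{ij}))$ with $h\ge1$ and $(\sum_jz_{ij}e_j/h)_{i\le m}\in E$. They form an r.e. set. A tuple $\vec a$ lies in $E$ exactly when one of these tuples satisfies $ha_i=\sum_jz_{ij}e_j$ for all $i$. Hence $E$ is definable.

It remains to bring the definition into the required form. Replace each quantified variable over $F$ by $(y-y')/(1+y'')$, with $y,y',y''$ ranging over $K$. This expression takes every value in $F$, and its denominator never vanishes. Clear these denominators. Since $F\subseteq\mathbb R$, the equations can be combined into one by summing squares. Multiply by a positive integer so that all coefficients lie in $K-K$, and move the negative parts to the other side. ∎

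### A.2 Complexity of a simple repair notion

The framework $\mathcal R_0$ expresses the following problem.

> **Problem:** $\mathrm{QUAD}(K)$
> **Instance:** A list of conditions of the forms $p(\vec x)\ge b$, $p(\vec x)\le b$ and $x_i\ne0$, where $p\in K[\vec x]$ has degree at most two and $b\in K$
> **Question:** Is there a solution over $K$?

We write $p=b$ for a pair of opposite inequalities.

**Lemma 15.** *For every number semiring $K$, the problem $\mathrm{QUAD}(K)$ reduces to $\exists\mathcal R_0$-repair.*

*Proof.* Let the variables occurring in the instance be $x_2,\dots,x_n$. Add a variable $x_1$ with the conditions $x_1^2=1$ and $x_1\ne0$. Use it to make every left-hand side a quadratic form.

Next, add a variable $x_0$ with the condition $x_0x_1\le0$. To every inequality with right-hand side $b$, add the term $bx_0^2$ on the left. The conditions $x_1\ne0$ and $x_0x_1\le0$ force $x_0=0$, so solvability is unchanged. Moreover, the point $(x_0,\dots,x_n)=(1,0,\dots,0)$ now satisfies every inequality with equality.

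Define $\mathfrak D$ as follows, with all unmentioned annotations equal to 0.

- $X(0)$ has annotation 1.
- $N(i)$ has annotation 1 for each condition $x_i\ne0$.
- If the $j$-th inequality is a lower bound, then for $i\le k$ the annotation of $A^+(j,i,k)$ is its coefficient of $x_ix_k$. Upper bounds are stored in $A^-$ in the same way.

The value in $\mathfrak D$ of the query $q^+(j)$ or $q^-(j)$ that belongs to the $j$-th inequality is its right-hand side.

A candidate must have the same $N$, $A^+$ and $A^-$ as $\mathfrak D$. Let $x_i$ be its annotation of $X(i)$. The queries $q^\pm$ then impose exactly the inequalities, as all their other instantiations have value 0 in both databases. The hard constraint imposes exactly the conditions $x_i\ne0$. Thus every candidate gives a solution. All variable indices lie in $\mathrm{Adom}(\mathfrak D)$, so every solution gives a candidate. ∎

**Proposition 16.** *The problem $\exists\mathcal R_0$-repair is NP-hard over every number semiring, ∃ℝ-hard over every dense one, and $\Sigma^0_1$-hard over every one of type III.*

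*Proof.* By Lemma 15, it suffices to treat $\mathrm{QUAD}(K)$.

*NP-hardness.* Given a CNF formula, use one unknown for each literal. Require $x\bar x\le0$ for each pair of complementary literals, and require the sum over each clause to be at least 1. A satisfying assignment gives a 0/1 solution. Conversely, the non-zero literals of a solution are consistent and meet every clause.

*∃ℝ-hardness.* We reduce from the problem in (F4). The orientation of a triple is the sign of a determinant. So each prescribed orientation reads $f>g$, where $f$ and $g$ are sums of three products of two coordinates. For each triple, take fresh unknowns $w,z$ and require
$$f+w\ge1,\qquad g+w+z\le1,\qquad z\ne0.$$
These conditions imply $f\ge g+z>g$.

Conversely, suppose the orientations are realisable. Translate and scale the points so that all coordinates lie in $(0,1/2)$. Since the inequalities are strict and $K$ is dense, we may also assume that the coordinates lie in $K$. Now $g<f<1$ for each triple. By density, choose $w\in K\cap(1-f,1-g)$ and then $z\in K\cap(0,1-g-w)$.

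*$\Sigma^0_1$-hardness.* Let $L\subseteq\mathbb N$ be r.e., and take $p,q$ for $L$ from Lemma 14. Given $a\in\mathbb N$, introduce unknowns for the subterms of $p(a,\vec y)$ and $q(a,\vec y)$, and identify the unknowns of the two outputs. This gives a system of equations of the forms
$$x=b\ \ (b\in K),\qquad x+y=z,\qquad xy=z,$$
which is solvable over $K$ exactly when $a\in L$.

Add an unknown $u\ne0$. For each old unknown $x$, add an unknown $x'$ and the equation $x'=ux$. Replace the three kinds of equations by
$$ux=bu,\qquad ux+uy=uz,\qquad x'y=uz.$$
The new system is equivalent to the old one and has degree at most two. Finally, replace each of its equations $f=g$ by the two conditions
$$f+w=c,\qquad g+w=c,$$
where $w$ is a fresh unknown for that equation and $c$ is the constant of Lemma 13. The result is an instance of $\mathrm{QUAD}(K)$.

A solution of this instance solves the old system, by cancelling first $w$ and then $u$. Conversely, take a solution of the old system. Apply Lemma 13 to its values to obtain $u$, and set $x'=ux$. Both sides of each equation $f=g$ then equal $uk$, where $k$ is the value of an old unknown. Hence $w=c-uk$ lies in $K$, as required. ∎

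### A.3 Existence of a repair and Diophantine sets

A *program* has a parameter $a\in K$ and unknowns $\vec x$ ranging over $K$. It consists of finitely many conditions of the forms
$$f(a,\vec x)\ge g(a),\qquad f(a,\vec x)\le g(a),\qquad x_i\ne0,$$
and an objective $\sum_j|f_j(a,\vec x)-g_j(a)|$ with distinct terms, which is to be minimised. All polynomials have coefficients in $K$. The program *accepts* $a$ if it has an optimal solution. If the objective is empty, this just means that it is feasible.

**Lemma 17.** *Suppose the set accepted by a program is a non-trivial set $L\subseteq\mathbb N$. Then there is a quantifier-free framework over nullary relations whose existence problem is polynomial-time equivalent to $L$. It has one soft query for each term of the objective.*

*Proof.* We first make all coefficients natural. Replace each generator $\alpha_i$ by an additional parameter $a_i$. Write an integer multiple of its minimal polynomial as $h_i^+-h_i^-$, where $h_i^\pm$ have natural coefficients. Add the conditions
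$$h_i^+(a_i)=h_i^-(a_i),\qquad m_i\le n_ia_i\le m_i',$$
with natural numbers $m_i,m_i',n_i$ chosen to isolate the root $\alpha_i$. These conditions hold exactly when $a_i=\alpha_i$.

Use a nullary relation for each parameter, a nullary relation $X_i$ for each unknown $x_i$, and one further nullary relation $B$. For polynomials $f$ and $g$ with natural coefficients, define $\langle g,f\rangle$ as the disjunction of

- $\neg B\wedge\mu$ for each monomial $\mu$ of $g$, and
- $B\wedge\mu$ for each monomial $\mu$ of $f$.

Here a monomial is written as a conjunction of atoms, possibly empty, and each disjunct is repeated according to its coefficient. An empty disjunction is written as $B\wedge\neg B$.

The framework has the following components.

- The only hard constraint is $B$.
- The parameter relations and the query $B\vee\neg B$ are preserved.
- A condition $f\ge g$ contributes $\langle g,f\rangle$ to $\mathcal Q_h^+$, and a condition $f\le g$ contributes it to $\mathcal Q_h^-$.
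- A condition $x_i\ne0$ contributes $B\wedge\neg X_i$ to $\mathcal Q_h^-$.
- A term $|f_j-g_j|$ contributes $\langle g_j,f_j\rangle$ to $\mathcal Q_s$.

Let $\mathfrak D$ be any input. If $B^{\mathfrak D}\ne0$, then $\mathfrak D$ is a candidate at distance 0, so it is its own repair.

Suppose $B^{\mathfrak D}=0$. The hard constraint and the preservation of $B\vee\neg B$ force $B$ to have annotation 1 in a candidate. The parameters keep their values. Thus $\langle g,f\rangle$ evaluates to $g$ in $\mathfrak D$ and to $f$ in the candidate. The query $B\wedge\neg X_i$ has value 0 in $\mathfrak D$, so it forces $x_i\ne0$. The candidates are therefore exactly the feasible solutions, and their distance is the objective.

It follows that $\mathfrak D$ has a repair exactly when either $B^{\mathfrak D}\ne0$, or $a\in L$ and $a_i=\alpha_i$ for all $i$. In polynomial time we can test these equalities, test whether $a\in\mathbb N$, and if so compute its binary expansion. As $L$ is non-trivial, this reduces the existence problem to $L$. For the converse reduction, map $a$ to the database with parameters $a,\alpha_1,\dots,\alpha_r$ and all other annotations 0. ∎

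*Proof of Theorem 8.* By Lemma 17, it suffices in each case to give a program that accepts $L$.

(a) Take $p,q$ for $L$ from Lemma 14, and $c$ from Lemma 13. Use the empty objective and the conditions
$$u\ne0,\qquad u\,p(a,\vec y)+w=c,\qquad u\,q(a,\vec y)+w=c.\tag{1}$$
They imply $p=q$. Conversely, by Lemma 13, every solution of $p=q$ extends to a solution of (1).

(b) Take $p,q$ for $L$ from Lemma 14. Use the single condition $u\ne0$ and the objective
$$|2upq-1|+|u(p^2+q^2)-0|.$$
The objective is at least $1+u(p-q)^2$, with equality whenever $2upq\le1$. Since $K$ has arbitrarily small positive elements, the infimum is 1 for every $a$. If it is attained, then $p=q$. Conversely, a solution of $p=q$ attains it when $u$ is small enough.

(c) Write $L=\{a\mid\exists i\,\forall j\,\theta(a,i,j)\}$ with $\theta$ decidable. For $a\in\mathbb N$, put
$$W_a=\{m\in\mathbb N\mid\forall i<m\ \exists j\ \neg\theta(a,i,j)\}.$$
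These sets are uniformly r.e. and contain 0. Moreover, $W_a$ is finite exactly when $a\in L$.

Fix $\gamma\in K\cap(0,1)$ and apply Lemma 14 to the r.e. set $\{(a,\gamma^m)\mid a\in\mathbb N,\ m\in W_a\}$. This gives polynomials $p(a,z,\vec y)$ and $q(a,z,\vec y)$. Use the conditions (1) for these polynomials, with the objective $|z-0|$.

For $a\notin\mathbb N$ the program is infeasible. For $a\in\mathbb N$, the objective takes exactly the values $\gamma^m$ with $m\in W_a$. There is a least such value exactly when $W_a$ is finite. ∎

### A.4 Existence of a repair and real algebra

We turn to the upper bounds. Fix a framework and an input $\mathfrak D$. A *shape* $S$ is an unannotated database over $\mathrm{Adom}(\mathfrak D)$ that satisfies the hard constraints. Shapes have polynomial size and can be recognised in polynomial time.

Given a shape, introduce one variable for each of its facts. The shape determines the ranges of all quantifiers and the values of all negated atoms. So, on databases of shape $S$, the value of an instantiated query is a polynomial $p(\vec x)$ with natural coefficients. An arithmetic formula for $p$ can be computed in polynomial time.

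The candidates of shape $S$ are thus the tuples over $K\setminus\{0\}$ that satisfy polynomially many conditions
$$p(\vec x)\ge b\qquad\text{or}\qquad p(\vec x)\le b.\tag{2}$$
Their distance from $\mathfrak D$ is a sum of terms $|p(\vec x)-b|$. In both cases, $b$ is the value of the corresponding query in $\mathfrak D$.

For types I and II, let $\sigma$ be an embedding that maps all generators into $[1,\infty)$, taking the identity in type I. Then $\sigma(x)\ge1$ for every non-zero $x\in K$. Compute an integer $M\ge2$, of polynomial bit length, that exceeds $\sigma(b)$ for all hard and soft query values $b$. Call $x\in K$ *small* if $\sigma(x)\le M$.

Small elements have representations of polynomial size. To see this, discard any generator equal to 1, so that $\sigma(\alpha_i)>1$ for all $i$. In a representation of a small element, every coefficient is at most $M$ and every monomial has degree $O(\log M)$. The number of generators is fixed, which gives the bound. In particular, there are finitely many small elements, and they can be listed effectively.

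**Proposition 18.** *If $K$ has type I, then $\exists\mathcal R$-repair is in NP for every framework $\mathcal R$.*

*Proof.* Given a candidate $\vec x$, replace every entry larger than $M$ by $M$, obtaining $\vec x'$. Consider a query polynomial $p$. If no changed variable occurs in $p$, then $p(\vec x')=p(\vec x)$. Otherwise, since all entries are at least 1,
$$p(\vec x)\ge p(\vec x')\ge M>b.$$
Hence $\vec x'$ is a candidate of the same shape, and its distance is no larger than that of $\vec x$.

There are only finitely many candidates with small entries. So a repair exists whenever a candidate does. It suffices to guess a shape and small annotations, and to check (2). ∎

**Proposition 19.** *If $K$ has type II, then $\exists\mathcal R$-repair is in $\Sigma^0_1$ for every framework $\mathcal R$. It is in ∃ℝ if $\mathcal R$ has no soft queries.*

*Proof.* A *cell* consists of a shape $S$, a subset $T$ of its variables, and an assignment $\vec a$ of small non-zero values to $T$. There are finitely many cells, each of polynomial size.

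The *region* of a cell is the set of positive real assignments $\vec y$ to the remaining variables such that

- $(\vec a,\vec y)$ satisfies all conditions (2), and
- every condition in which a variable outside $T$ occurs holds strictly.

A region is an open semialgebraic set. If no variables remain, it is empty or a single point. Every point of a region with coordinates in $K$ gives a candidate. Since $K$ is dense, these points are dense in the region.

Conversely, every candidate $\vec x$ arises in this way. Let $T$ consist of the variables that occur in some condition holding with equality at $\vec x$. Suppose $x_i$ occurs in $p$ and $p(\vec x)=b$. All coefficients of $p$ are natural and all entries of $\sigma(\vec x)$ are at least 1, so
$$\sigma(x_i)\le p(\sigma(\vec x))=\sigma(b)\le M.$$
Thus the entries in $T$ are small and define a cell. By the choice of $T$, the other entries lie in its region.

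A candidate therefore exists exactly when some region is non-empty. A real RAM can verify this in polynomial time. Its certificate consists of the cell, a point of the region, and the generators. The generators are checked against their minimal polynomials and isolating intervals. A variable outside $T$ occurs in $p$ exactly when $p(\vec a,1,\dots,1)\ne p(\vec a,2,\dots,2)$, so the verifier can tell which conditions must be strict. By (F5), this proves the ∃ℝ bound.

Now allow soft queries. List the cells, and reject if all regions are empty. On each region, the distance is a continuous semialgebraic function. By density, its infimum over the region equals its infimum over the points with coordinates in $K$. Quantifier elimination therefore computes the infimum $\delta$ of the distance over all candidates, as a real algebraic number. A repair exists exactly when some candidate has distance $\delta$. This is semi-decidable by enumerating the candidates. ∎

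**Proposition 20.** *Over every number semiring, $\exists\mathcal R$-repair is in $\Sigma^0_2$ for every framework $\mathcal R$. It is in $\Sigma^0_1$ if $\mathcal R$ has no soft queries.*

*Proof.* Being a candidate is decidable, and so is comparing two distances. A repair exists exactly when there is a candidate such that no candidate has smaller distance. Without soft queries, every candidate is a repair. ∎

*Proof of Theorem 7.* The upper bounds are Propositions 18–20. Proposition 16 gives hardness for $\mathcal R_0$ in all three rows, which also covers type I with soft queries allowed. For the remaining two entries, apply Theorem 8(b) to a $\Sigma^0_1$-complete set and Theorem 8(c) to a $\Sigma^0_2$-complete set. ∎

*Proof of Corollary 10.* The complement of $\mathcal R\text{-CQA}(q)$ asks for a repair that falsifies $q(\vec t\,)$. This is a polynomial-time condition on the shape of the repair. In each of the relevant algorithms above, impose it on the candidate that is guessed or enumerated. The computation of $\delta$ and the minimality test still range over all candidates.

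For hardness, we use the argument of [11, Lemma 16]. Add a fresh nullary relation $P$ and let $q=P$. If a repair exists, setting the annotation of $P$ to 0 gives another repair. Hence $P$ holds in every repair exactly when there is no repair. ∎
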